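# The Complexity of Stationary Strong Stackelberg Equilibrium in Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary strong Stackelberg equilibrium (SSSE) is a stationary commitment that is optimal, among stationary ones, from all initial states at once. Bucarey, Della Vecchia, Jean-Marie and Ordóñez showed that it may fail to exist, and asked how to detect it and how to find it. We determine the complexity of detection for rational data and every fixed pair of rational discount factors in $(0,1)$.

Detection is $\mathsf P^{\mathsf{NP}}$-complete for each fixed number $n\ge2$ of states, and for games whose transitions are controlled by the follower alone. For general games it is equivalent to comparing the optimal values of two polynomial programs on the unit cube. With a tolerance written in binary, it is $\mathsf P^{\exists\mathbb R}$-complete. In contrast, the existence of a fixed point of the dynamic programming operator is $\exists\mathbb R$-complete. Finding an SSSE that is known to exist is hard already with two states.

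For a fixed number of states we give two polynomial algorithms. The first is exact, and requires that in each state one player has boundedly many actions. The second is an approximation scheme based on Value Iteration, and requires a small random perturbation of the follower's rewards.

**Key-words:** Stochastic games, Stackelberg equilibrium, Computational complexity

## 1 Introduction

In a Stackelberg stochastic game, a leader announces how she will act in each state of a system, and a follower optimizes against this announcement. Security patrols are a standard application. A rule that depends only on the current state is easy to publish and to carry out. One would also like it to remain the best such rule wherever the system happens to be.

Markov Decision Processes (MDPs) always have a policy of this kind. Bucarey, Della Vecchia, Jean-Marie and Ordóñez [4] showed that Stackelberg games need not. They proved existence when the follower is myopic or has no effect on the transitions, and computed the equilibrium by dynamic programming in those cases. For the remaining games they asked for a general method to detect existence, and for algorithms that find the equilibrium when there is one.

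In this paper we address both questions with algorithms and lower bounds. We first state the problems, review earlier work, summarize the results and fix the notation.

### 1.1 Problem Statement

The leader, Player A, commits to one mixed action per state. The follower, Player B, solves the resulting MDP and breaks ties in the leader's favor. Each initial state thus gives the leader a different objective, and an SSSE is a commitment that maximizes all of them.

The *regret* of a game is the least $\rho$ such that some commitment comes within $\rho$ of all these maxima. We study two decision problems, together with the problem of finding an SSSE.

- **EXIST.** Given a game, decide whether it has an SSSE.
- **GAP-EXIST.** Given a game and a rational $\varepsilon>0$ in binary, with the promise that the regret is $0$ or exceeds $\varepsilon$, decide which.

### 1.2 Related bibliography

With one state, the equilibrium is computed by linear programming, as shown by Conitzer and Sandholm [5]. For stochastic games, Vorobeychik and Singh [17] formulate optimal stationary commitment as a mixed-integer nonlinear program. Letchford et al. [10] prove that optimal commitment is NP-hard, and Dibangoye et al. [6] prove NP-hardness for deterministic memoryless policies. These results concern the optimum from a given initial condition.

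The closest work is [4], which also introduces Fixed Point Equilibria (FPE), the fixed points of a one-step Stackelberg operator. Kudo and Akimoto [9] treat the initial states as competing objectives, and prove convergence of a policy iteration to the Pareto front when the leader is myopic. We know of no published classification of the existence problem for SSSE or FPE.

Several of our techniques come from elsewhere. Encoding oracle answers in a lexicographic maximum is due to Krentel [8]. Hansen and Sølvsten [7] use incentives to enforce polynomial constraints on stationary Nash equilibria of multiplayer games. Our two-state construction adapts Matsui's idea [11] of forcing integrality by geometric weights on the linearized products of McCormick [12]. The perturbation argument follows the smoothed analysis of [3, 15].

### 1.3 Contribution

First, we give a general test for existence and derive algorithms from it (Section 2). Next, we prove matching lower bounds (Section 3). These hold for every fixed pair of rational discount factors in $(0,1)$.

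| Class of games | Existence of an SSSE | Reference |
|---|---|---|
| One state, myopic follower, or leader-controlled transitions | Always | [4] |
| Fixed number of states; in each, one player has boundedly many actions | In $\mathsf P$ | Theorem 2 |
| Fixed number $n\ge2$ of states | $\mathsf P^{\mathsf{NP}}$-complete | Theorem 4 |
| Follower-controlled transitions | $\mathsf P^{\mathsf{NP}}$-complete | Theorem 7 |
| All games, or acyclic games with two actions per player | Equivalent to comparing polynomial optima; GAP-EXIST is $\mathsf P^{\exists\mathbb R}$-complete | Theorem 5 |

We then separate the two solution concepts of [4] by showing that existence of an FPE is $\exists\mathbb R$-complete. Unless $\exists\mathbb R=\forall\mathbb R$, no operator with an efficient existential description has a fixed point exactly when an SSSE exists (Section 3.3).

Finally, we examine the effect of perturbing the data. For a fixed number of states, random noise on the follower's rewards makes approximation polynomial, by Value Iteration (Theorem 3). For an unbounded number of states, hardness persists on whole neighborhoods of inverse-polynomial radius (Theorem 7).

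### 1.4 Notation and definitions

A game is a tuple $\mathcal G=(\mathcal S,\mathcal A,\mathcal B,Q,r_A,r_B,\beta_A,\beta_B)$ as in [4]. It has $n$ states, and action sets $\mathcal A_s,\mathcal B_s$ with at most $m$ elements. Inputs are rational and written in binary. For a mixed action $\varphi\in\mathbb P(\mathcal A_s)$, an action $b\in\mathcal B_s$ and $v\in\mathbb R^{\mathcal S}$, put
$$q_i(s,\varphi,b;v)=\sum_a\varphi(a)\Big[r_i^{ab}(s)+\beta_i\sum_{s'}Q^{ab}(s'|s)v(s')\Big],\qquad i=A,B.$$

**Values and responses.** Throughout, $f$ is a stationary policy of the leader and $g$ is a deterministic stationary policy of the follower. The value $V_i^{fg}$ is the unique solution of $v(s)=q_i(s,f(s),g(s);v)$. By MDP theory [13, Ch. 6], $g$ is a best response to $f$ if and only if
$$q_B(s,f(s),b;V_B^{fg})\le V_B^{fg}(s)\qquad\text{for all }s,b.\tag{1}$$
Equivalently, each $g(s)$ maximizes $q_B(s,f(s),\cdot\,;w^f)$, where $w^f$ is the follower's optimal value. Some best response maximizes $V_A^{fg}(s)$ among best responses at all states simultaneously. We call it *strong* and write $U^f$ for its value to the leader.

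**Equilibria.** Set
$$U^*(s)=\max_fU^f(s),\qquad \operatorname{reg}(\mathcal G)=\min_f\max_s\big(U^*(s)-U^f(s)\big).$$
Lemma 1 shows that these extrema are attained.

**Definition 1 (SSSE).** An SSSE is a policy $f$ with $U^f=U^*$, together with a strong response.

**Definition 2 (FPE).** A pair $(f,g)$ is an FPE if each $(f(s),g(s))$ is a strong Stackelberg equilibrium of the one-shot game with payoffs $q_i(s,\cdot,\cdot\,;V_i^{fg})$. Any remaining ties of the follower are resolved by a given order on actions.

**Complexity.** The class $\exists\mathbb R$ consists of the problems reducible to the truth of existential sentences over the reals, and $\forall\mathbb R$ consists of their complements [14]. The classes $\mathsf P^{\mathsf{NP}}$ and $\mathsf P^{\exists\mathbb R}$ are polynomial time with the indicated oracle. Reductions between decision problems are polynomial-time many-one, and respect any stated promise.

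A *system* is a set $K\subseteq[0,1]^N$ given by finitely many weak polynomial inequalities with rational coefficients. Polynomials are listed by monomials, with exponents in unary. Let $\operatorname{val}(K)=\max_Kx_1$, with $\operatorname{val}(\emptyset)=0$. The problem **COMPARE** asks whether two systems satisfy $\operatorname{val}(K_1)\ge\operatorname{val}(K_0)$.

## 2 Operators and Algorithms

Once the players' value functions are specified, the states can be treated separately. The algorithms of this section all rest on this observation.

### 2.1 A Mathematical Programming test

Let $Z$ be the set of $(u,w)\in\mathbb R^{2n}$ such that, for every $s$, there are $b\in\mathcal B_s$ and $\varphi\in\mathbb P(\mathcal A_s)$ with
$$u(s)=q_A(s,\varphi,b;u),\qquad w(s)=q_B(s,\varphi,b;w),\qquad w(s)\ge q_B(s,\varphi,b';w)\quad(b'\ne b).\tag{2}$$
These are essentially the constraints of [17]. Define
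$$\Gamma=\sum_s\max_Zu(s)-\max_Z\sum_su(s).\tag{3}$$

**Lemma 1.** The set $Z$ is nonempty and compact, $U^*(s)=\max_Zu(s)$, and
$$\operatorname{reg}(\mathcal G)\le\Gamma\le n\operatorname{reg}(\mathcal G).$$
An SSSE exists if and only if $\Gamma=0$. In that case, the actions that witness any maximizer of $\sum_su(s)$ form an SSSE.

*Proof.* By (1), $Z$ is the set of pairs $(V_A^{fg},V_B^{fg})$ with $g$ a best response to $f$. For each $g$, these values are continuous in $f$, and (1) defines a compact set of policies. Hence $Z$ is compact and nonempty.

Every $U^f$ occurs as a first component in $Z$, and every first component is dominated by some $U^f$. This gives the formula for $U^*$, as well as
$$\operatorname{reg}(\mathcal G)=\min_Z\max_s\big(U^*(s)-u(s)\big),\qquad \Gamma=\min_Z\sum_s\big(U^*(s)-u(s)\big).$$
All these differences are nonnegative, and the remaining claims follow. □

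**Theorem 1.** EXIST reduces to COMPARE, and GAP-EXIST is in $\mathsf P^{\exists\mathbb R}$.

*Proof.* Introduce variables $g_{sb}$ with $g_{sb}^2=g_{sb}$ and $\sum_bg_{sb}=1$, and multiply the conditions (2) for $b$ by $g_{sb}$. Values are bounded by $\|r_i\|_\infty/(1-\beta_i)$, so an affine rescaling gives a system $E$.

Up to a common increasing affine map, the second term of (3) is the value of a system built on $E$, and the first is the value of a system built on $n$ independent copies of $E$. Since $\Gamma\ge0$, comparing these values decides whether $\Gamma=0$.

Bisection with an $\exists\mathbb R$ oracle approximates $\Gamma$ within $\varepsilon/3$ in polynomial time. By Lemma 1, this solves GAP-EXIST. □

### 2.2 Exact algorithms

We use two facts from [2, Ch. 10–11], for integer polynomials in dense representation.

- **(F1)** With a fixed total number of variables, quantifier elimination over the reals takes polynomial time. So does finding an algebraic point of a nonempty semialgebraic set.
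- **(F2)** Distinct roots of a nonzero univariate polynomial of size $\ell$ differ by at least $2^{-\operatorname{poly}(\ell)}$.

A game is *follower-controlled* if $Q^{ab}$ does not depend on $a$.

**Theorem 2.** One can decide whether an SSSE exists, and compute one if so:

a) in polynomial time with an NP oracle, when $n$ is fixed;

b) in polynomial time, when $n$ and $\max_s\min\{|\mathcal A_s|,|\mathcal B_s|\}$ are fixed;

c) in polynomial time with an NP oracle, for follower-controlled games.

*Proof.* Fix $n$. For given $(u,w)$, $s$ and $b$, the solutions $\varphi$ of (2) form a polytope. Apart from $\varphi\ge0$, it has $|\mathcal B_s|+2$ defining rows, including $\sum_a\varphi(a)=1$. Their coefficients are affine in $(u,w)$. If the polytope is nonempty, it has a vertex. A vertex with support $I$ is determined by $|I|$ tight rows that are independent on $I$.

Call a *chart* $\chi$ a choice, for every state, of an action $b$, a support $I$, and $|I|$ rows. Let $Z_\chi$ be the set of $(u,w)$ for which each chosen square system is nonsingular and its solution is a mixed action satisfying (2). Then $Z=\bigcup_\chi Z_\chi$. By Cramer's rule, $Z_\chi$ is described by polynomials of degree $O(m)$ in $2n$ variables. They can be computed in polynomial time by interpolation.

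Let $\lambda$ be one of the $n+1$ linear forms maximized in (3). Let $M_\chi$ be its maximum on $Z_\chi$ if this is attained, and $-\infty$ otherwise. Since $Z$ is compact, $\max_Z\lambda=\max_\chi M_\chi$. By (F1), $M_\chi$ is computable in polynomial time, as a root of a polynomial of polynomial size when it is finite. Applying (F2) to the product of two such polynomials shows that distinct values $M_\chi$ differ by at least $2^{-\operatorname{poly}}$.

Deciding whether some chart with a given prefix has $M_\chi\ge t$ is in NP. Bisection followed by prefix search therefore finds an optimal chart for each $\lambda$. From these $n+1$ charts, (F1) decides whether $\Gamma=0$ and gives a maximizer of $\sum_su(s)$. Cramer's rule recovers the policy. This proves a).

The number of choices at state $s$ is at most
$$|\mathcal B_s|\binom{|\mathcal A_s|+|\mathcal B_s|+2}{|\mathcal A_s|}.$$
Under the assumptions of b), all charts can thus be enumerated in polynomial time.

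For c), take the policies $g$ as charts. Once $g$ is fixed, (2) is linear in $(f,u,w)$. Each $M_\chi$ is then the value of a linear program, and the same search applies. □

### 2.3 Value Iteration for perturbed games

Fix $n$ and the discount factors. Let $\mathcal G_0$ have rewards in $[-1,1]$, and let $\varepsilon,\sigma,p\in(0,1)$ be rational. Form $\mathcal G$ by adding $\zeta(s,b)$ to every $r_B^{ab}(s)$, where the $\zeta(s,b)$ are independent and uniform on $[0,\sigma]$. Set
$$H=\frac2{1-\max\{\beta_A,\beta_B\}},\quad \mathcal T=(\varepsilon\mathbb Z\cap[-H,H])^n,\quad \eta=\frac{p\sigma}{nm^{n+1}|\mathcal T|},\quad h=\frac{(1-\beta_B)\eta}{25}.$$
The algorithm reads the perturbed rewards only to precision $h$. Let $\tilde q_B$ denote $q_B$ computed from these rounded rewards.

For a policy $g$ and a vector $w$, let $\Phi_s^{gw}$ be the polytope of mixed actions $\varphi$ such that
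$$|\tilde q_B(s,\varphi,g(s);w)-w(s)|\le3h,$$
$$\tilde q_B(s,\varphi,b;w)\le\tilde q_B(s,\varphi,g(s);w)-\eta/2\qquad(b\ne g(s)).$$
When all these polytopes are nonempty, define
$$(\overline T^{gw}u)(s)=\max_{\varphi\in\Phi_s^{gw}}q_A(s,\varphi,g(s);u).$$
This is the Bellman operator of an MDP whose actions are the vertices of the polytopes. It is a contraction of modulus $\beta_A$, and is evaluated by solving $n$ linear programs.

**Algorithm 1.**

1. For each $g$ and each $w\in(h\mathbb Z\cap[-H,H])^n$ with nonempty polytopes, run Value Iteration on $\overline T^{gw}$. Obtain a policy $f$ that is $\varepsilon$-optimal in this MDP from every state, and add $(f,g)$ to a list $\mathcal L$.
2. Compute $\hat U(s)=\max_{\mathcal L}V_A^{fg}(s)$.
3. Return $\hat\rho=\min_{\mathcal L}\max_s(\hat U(s)-V_A^{fg}(s))$ and a pair attaining it. Report failure if $\mathcal L$ is empty.

**Theorem 3.** For fixed $n$ and discount factors, Algorithm 1 runs in time polynomial in the input size, $1/\varepsilon$, $1/\sigma$ and $1/p$. With probability at least $1-p$, it returns a policy $f$ with a unique best response in the perturbed game $\mathcal G$, and in that game
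$$|\hat\rho-\operatorname{reg}(\mathcal G)|\le2\varepsilon,\qquad U^f(s)\ge U^*(s)-\operatorname{reg}(\mathcal G)-4\varepsilon\quad\text{for all }s.$$

*Proof.* There are polynomially many pairs $(g,w)$, and each needs $O(1+\log(1/\varepsilon))$ iterations [13, §6.3]. This gives the running time.

Define the margin of a pair by
$$\operatorname{mar}(f,g)=\min_{s,\ b\ne g(s)}\big[V_B^{fg}(s)-q_B(s,f(s),b;V_B^{fg})\big].$$
Suppose that $f(s)\in\Phi_s^{gw}$ for all $s$. Then $w$ satisfies the equations for $V_B^{fg}$ within $4h$, so $\|V_B^{fg}-w\|_\infty\le4h/(1-\beta_B)$. Consequently
$$\operatorname{mar}(f,g)\ge\eta/2-10h/(1-\beta_B)>0,$$
and $g$ is the unique best response to $f$.

Conversely, suppose that $\operatorname{mar}(f,g)\ge\eta$, and take a grid point $w$ within $h$ of $V_B^{fg}$. Replacing $q_B(\cdot\,;V_B^{fg})$ by $\tilde q_B(\cdot\,;w)$ changes each payoff by at most $2h$. Hence $f(s)\in\Phi_s^{gw}$ for all $s$.

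For $t\in\mathcal T$, let $\mu_{g,t}$ be the largest margin $\operatorname{mar}(f,g)$ among policies with $V_A^{fg}\ge t$, or $-\infty$ if there are none. Let $d$ be the indicator vector of the pairs $(s,b)$ with $b\ne g(s)$. Adding $\lambda d$ to $\zeta$ leaves both $V_A^{fg}$ and $V_B^{fg}$ unchanged, so it lowers $\mu_{g,t}$ by exactly $\lambda$. On each line in direction $d$, the event $0\le\mu_{g,t}<\eta$ therefore occupies a parameter interval of length at most $\eta$. These lines enter the noise cube through at most $nm$ facets, so the event has probability at most $nm\eta/\sigma$. If $d=0$, margins are infinite and the event is empty.

By a union bound, with probability at least $1-p$ none of these events occurs. Assume this is the case. Take any $f$ with strong response $g$, and round $U^f$ down to $t\in\mathcal T$. Then $\mu_{g,t}\ge0$, and hence $\mu_{g,t}\ge\eta$. A policy of value at least $t$ is thus available in one of the MDPs of Step 1. It follows that $\mathcal L$ contains a policy $f'$ with $U^{f'}\ge U^f-2\varepsilon$.

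Therefore $U^*-2\varepsilon\le\hat U\le U^*$ and $\hat\rho\le\operatorname{reg}(\mathcal G)+2\varepsilon$. The returned policy loses at most $\hat\rho+2\varepsilon$ at every state. Both claims follow. □

## 3 Hardness Results for SSSE and FPE

In this section, $\beta_A,\beta_B\in(0,1)$ are arbitrary fixed rationals.

Krentel [8] proved that the following problem is $\mathsf P^{\mathsf{NP}}$-complete: decide whether a formula $\theta(x_1,\dots,x_k)$ is satisfiable and has $x_k=1$ in its lexicographically greatest satisfying assignment. We use this variant.

**LEX.** Given a 3-CNF formula $\psi(x_1,\dots,x_N)$ that has a satisfying assignment with $x_N=1$, decide whether its greatest satisfying assignment has $x_N=1$.

To see that LEX is hard, add leading variables $y_1,y_2$ and a last variable $\ell$ to $\theta$. Require
$$y_1\Rightarrow\theta,\qquad \ell\Leftrightarrow(y_1\wedge x_k)\vee(\neg y_1\wedge\neg y_2).$$
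Convert to 3-CNF by naming subformulas, and place the new variables just before $\ell$. They are determined by the earlier variables, so they do not affect the order.

### 3.1 Two-State Games

With two states, the future affects the follower's choice only through the number $z=w(1)-w(2)$. We show that this one number can enforce arbitrarily many Boolean constraints.

Given a CNF formula $\psi$, put $c(x)=\sum_{j=1}^N2^{-j}x_j$. Consider nonnegative vectors $\xi=((x_i),(y_{ij}))$ of dimension $D=N+N^2$, and the conditions
$$\begin{gathered}
x_i\le1,\qquad y_{ii}=x_i,\qquad x_i+x_j-1\le y_{ij}\le\min\{x_i,x_j\},\\
z=c(x),\qquad zx_i=\sum_j2^{-j}y_{ij},\qquad C(x)\ge1\ \text{ for each clause }C.
\end{gathered}\tag{4}$$
Here $C(x)$ is the sum of the literals of the clause, with $\neg x_i$ read as $1-x_i$.

**Lemma 2.** The solutions of (4) are exactly those in which $x\in\{0,1\}^N$ satisfies $\psi$, $y_{ij}=x_ix_j$ and $z=c(x)$.

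*Proof.* Such points clearly solve (4). Conversely, take a solution and put $d_{ij}=y_{ij}-x_ix_j$. Then
$$d_{ij}\le\min\{x_i(1-x_j),\,x_j(1-x_i)\},\qquad -d_{ij}\le\min\{x_ix_j,\,(1-x_i)(1-x_j)\}.$$
In each minimum, the average of the two terms with weights $1-x_i$ and $x_i$ equals $x_i(1-x_i)=d_{ii}$. The bounds are symmetric in $i$ and $j$, so $|d_{ij}|\le\min\{d_{ii},d_{jj}\}$.

The equations involving $z$ give $\sum_j2^{-j}d_{ij}=0$ for every $i$. If $i$ were the least index with $d_{ii}>0$, the terms with $j<i$ would vanish, and
$$2^{-i}d_{ii}\le\sum_{j>i}2^{-j}d_{ii}<2^{-i}d_{ii}.$$
This is impossible. Hence all $d_{ij}$ vanish and $x$ is Boolean. □

**Theorem 4.** For every fixed $n\ge2$, EXIST is $\mathsf P^{\mathsf{NP}}$-complete on games with $n$ states. Moreover, computing the greatest satisfying assignment of a satisfiable CNF formula reduces to finding an SSSE in a two-state game that has one.

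*Proof.* Membership is Theorem 2. Since isolated absorbing states can be added, it suffices to prove hardness for $n=2$.

Write (4) as a list of inequalities $L_k(\xi)+zM_k(\xi)\le0$, indexed by $k\ge1$, with $L_k,M_k$ affine. In both states, the leader's actions are the points $0,De_1,\dots,De_D$ of $\mathbb R^D$. A mixed action has a mean $\xi\ge0$, and every point of $[0,1]^D$ is such a mean. The follower has an action $b_0$, and one action $b_k$ for each inequality.

Choose $\kappa\in(0,1]$ so that $\kappa|M_k(a)|\le1/4$ for all $k$ and all leader actions $a$. Define the linear functions $h_1=c$, $h_2=0$, $p_1=c$ and $p_2=x_N$ of $\xi$. The data in state $s\in\{1,2\}$ are as follows.

| Actions | Probability of moving to state 1 | $r_B$ | $r_A$ |
|---|---|---|---|
| $(a,b_0)$ | $1/2$ | $h_s(a)$ | $p_s(a)-\frac{\beta_A}2\big(p_1(a)+p_2(a)\big)$ |
| $(a,b_k)$ | $1/2+\kappa M_k(a)$ | $h_s(a)+\kappa\beta_BL_k(a)$ | $-\Lambda$ |

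For a mixed action $\varphi$ with mean $\xi$,
$$q_B(s,\varphi,b_k;w)-q_B(s,\varphi,b_0;w)=\kappa\beta_B\big[L_k(\xi)+(w(1)-w(2))M_k(\xi)\big].$$

Let $g_0$ play $b_0$ in both states, and let $f$ have means $\xi^1,\xi^2$. Then $V_B^{fg_0}(1)-V_B^{fg_0}(2)=c(x^1)$. By (1), $g_0$ is a best response exactly when both $(\xi^1,c(x^1))$ and $(\xi^2,c(x^1))$ solve (4). The function $c$ is injective on Boolean vectors. By Lemma 2, the condition therefore says that both means encode the same satisfying assignment $x$. Substitution in the value equations then gives
$$V_A^{fg_0}=(c(x),x_N).$$

Any other follower policy incurs the penalty $-\Lambda$ at time 1 with probability at least $1/4$, from either state. The other leader rewards are at most $2D$. With $\Lambda=9D/(\beta_A(1-\beta_A))$, such a policy gives the leader a negative value in both states.

For an instance of LEX, it follows that $U^*(2)=1$ and that $U^*(1)$ is attained only by the greatest satisfying assignment. An SSSE exists exactly when this assignment ends in 1.

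For the last claim, take $p_2=0$ instead. An SSSE then exists, and every SSSE encodes the greatest satisfying assignment. □

The constant $\kappa$ may be taken as small as desired. The hard games can thus have transitions arbitrarily close to those of a fair coin.

The construction also shows that the noise in Theorem 3 cannot be removed unless $\mathsf P=\mathsf{NP}$. Given a CNF formula $\theta$, let the satisfying assignments of $\psi$ be $(0,\dots,0,1)$ and the vectors $(1,x,0)$ with $x$ satisfying $\theta$. The regret is $0$ if $\theta$ is unsatisfiable and at least $1/4$ otherwise, while all rewards are polynomially bounded.

### 3.2 Acyclic Games

Acyclic games always have an FPE [4, Theorem 9]. For the SSSE, they are as hard as arbitrary games.

**Lemma 3.** From a system $K\subseteq[0,1]^N$ with $N\ge2$, one can build in polynomial time an acyclic game with at most two actions per player in each state, and with distinguished states $s_0,s_1,s_2$, that has the following properties. Each policy $f$ determines a point $x(f)\in[0,1]^N$ whose coordinates are among its probabilities, and:

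a) $U^f$ vanishes outside $\{s_0,s_1,s_2\}$;

b) if $x(f)\notin K$, then $U^f=0$;

c) if $x(f)=x\in K$, then $U^f(s_0)\le1$ and $U^f(s_j)\le\beta_Ax_j/2$ for $j=1,2$. For each $x\in K$, some $f$ with $x(f)=x$ attains all three bounds.

*Proof.* By naming partial products, we may assume that $K$ is defined by a nonempty list of affine inequalities and equations $x_ix_j=x_k$. The new variables also lie in $[0,1]$.

A *test* is a $2\times2$ array of affine functions $\ell^{ab}(x)$. Its *score* at $\varphi\in[0,1]$ is
$$\max_{b=1,2}\big[\varphi\ell^{1b}(x)+(1-\varphi)\ell^{2b}(x)\big].$$
For an inequality $\ell(x)\le0$, use the test with all entries equal to $\ell$. For an equation $x_ix_j=x_k$, use the two tests with scores
$$\max\{\varphi-x_i,\ x_k-\varphi x_j\}\qquad\text{and}\qquad\max\{x_i-\varphi,\ \varphi x_j-x_k\}.$$
The first can be made nonpositive exactly when $x_k\le x_ix_j$, and the second exactly when $x_k\ge x_ix_j$. Hence $x\in K$ if and only if every test has a nonpositive score for some $\varphi$.

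We now build the game. Unspecified rewards are zero, and there is an absorbing sink. We write $w=w^f$.

*Variables.* In state $R_i$ the leader chooses whether the follower receives 1 or 0, and play moves to the sink. Let $x_i(f)$ be the probability of paying 1. Then $w(R_i)=x_i$.

*Affine functions.* For $\ell(x)=\ell_0+\sum_i\ell_ix_i$, define the *outcome* $[\ell]$ as follows. The follower receives $\beta_B\kappa\ell_0$. Play moves to $R_i$ with probability $1/(4N)+\kappa\ell_i$, and to the sink otherwise. Choose one $\kappa>0$ with $\kappa|\ell_i|\le1/(4N)$ for all $i\ge1$ and all functions used below. The sink then has probability at least $1/2$. The outcome is worth $\beta_B(\bar x+\kappa\ell(x))$ to the follower, where $\bar x=\sum_ix_i/(4N)$.

*Tests.* Each test $t$ is a state in which the action pair $(a,b)$ has outcome $[\ell^{ab}]$. If $\tau_t$ is its score under $f$, then $w(t)=\beta_B(\bar x+\kappa\tau_t)$. Add a null test $t_0$ with all entries zero. For each $t$, including $t_0$, add a state $t'$ in which the follower chooses to move to $t$ or to $t_0$. Then
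$$w(t')=\beta_B^2\big(\bar x+\kappa\max\{\tau_t,0\}\big).$$

*The state $s_0$.* Here only the follower acts. He may accept, in which case the leader receives 1 and play moves to $t_0'$. He may instead refuse, in which case play moves to a uniformly chosen $t'$ with $t\ne t_0$. Accepting is optimal exactly when all scores are nonpositive. So $U^f(s_0)=1$ in that case, and $U^f(s_0)=0$ otherwise. Let $\tilde s_0$ be a copy of $s_0$ without the leader's reward.

*The states $s_1,s_2$.* In $s_j$, the pair $(a,b_1)$ has outcome $[0]$, and $(a,b_2)$ has outcome $[\mathbf 1_{a=a_1}-x_j]$. We modify these outcomes by redirecting probability $1/2$ away from the sink. It goes to $s_0$ for the pair $(a_1,b_1)$, and to $\tilde s_0$ for the other three pairs.

Let $\varphi$ be the probability of $a_1$ in $s_j$. Since $w(s_0)=w(\tilde s_0)$, the action $b_1$ is optimal exactly when $\varphi\le x_j$. Therefore
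$$U^f(s_j)=\frac{\beta_A}2\,\varphi\,\mathbf 1_{\varphi\le x_j}\,U^f(s_0).$$
The leader's only reward is unreachable from all other states. Properties a), b) and c) follow. □

**Theorem 5.** EXIST and COMPARE are polynomial-time equivalent. EXIST is $\mathsf P^{\exists\mathbb R}$-hard, and GAP-EXIST is $\mathsf P^{\exists\mathbb R}$-complete. These statements remain true for acyclic games with at most two actions per player in each state.

*Proof.* The upper bounds are Theorem 1. Given systems $K_0,K_1$, pad them to the same dimension and form
$$K=\big\{(x_1,x_2,e,y):\ x_2,e\in\{0,1\},\quad x_1=ey_1,\quad e=1\Rightarrow y\in K_{x_2}\big\}.$$
To express the implication, multiply the inequalities of $K_1$ by $ex_2$ and those of $K_0$ by $e(1-x_2)$. Both values of $x_2$ occur in $K$, and the maximum of $x_1$ subject to $x_2=j$ is $\operatorname{val}(K_j)$.

Apply Lemma 3. A policy with $x(f)\notin K$ loses 1 at $s_0$. One with $x_2=0$ loses $\beta_A/2$ at $s_2$. The best remaining policy can lose only at $s_1$, and gives
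$$\operatorname{reg}(\mathcal G)=\frac{\beta_A}2\max\{0,\ \operatorname{val}(K_0)-\operatorname{val}(K_1)\}.\tag{5}$$
This reduces COMPARE to EXIST.

For the oracle class we use the $\exists\mathbb R$-complete problem ETR-INV [1]. It asks whether a set of equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=1$ has a solution with all variables in $[1/2,2]$.

Fix a clocked polynomial-time machine with this oracle, and an input. We may assume that it makes exactly $T$ queries, all on the same number of variables. Given hypothetical answers $b_1,\dots,b_T$, a Boolean circuit of polynomial size computes the verdict. It also computes bits $e_{t,E}$ that indicate whether the equation $E=0$ belongs to query $t$.

For $j\in\{0,1\}$, let $K_j$ impose the following conditions:

- the $b_t$ are bits, and the circuit is evaluated correctly with verdict $j$;
- $b_te_{t,E}E(y^t)=0$ for all $t$ and $E$, where $y^t$ is a separate vector of variables in $[1/2,2]$ for each query, parametrized affinely by the unit cube;
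- the first coordinate equals $\frac12+\sum_t2^{-t-1}b_t$.

The true answers are feasible in the system of the true verdict. Any other sequence feasible in either system is lexicographically smaller. Indeed, at its first error it faces the true query, and it cannot answer 1 to an unsolvable one.

The system of the true verdict thus has the larger value, by at least $2^{-T-1}$. By (5), the regret is $0$ if the machine accepts, and at least $\beta_A2^{-T-2}$ otherwise. □

If $K\ne\emptyset$ and the state $s_2$ is deleted, the game of Lemma 3 has an SSSE, and every SSSE displays a maximizer of $x_1$ on $K$. Finding an SSSE therefore includes global polynomial optimization on the cube.

For example, take the equations $x_i^2=x_{i+1}$ for $i\le k$ and $x_{k+1}=1/2$. Every SSSE then uses a probability of algebraic degree $2^k$. Every rational policy earns 0 instead of 1 at $s_0$.

### 3.3 Fixed Point Equilibria

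**Theorem 6.** Deciding whether a game has an FPE is $\exists\mathbb R$-complete, even with at most two actions per player in each state.

*Proof.* For membership, guess $(f,g)$ and the values $(u,w)$. The value equations and the follower's choice rule are quantifier-free conditions.

The leader's optimality at $s$ says that, for each $b$, no mixed action to which $b$ is a best reply gives her more than $u(s)$ against $b$. By linear programming duality, this holds exactly when there are multipliers $\lambda_{b'}\ge0$ with
$$q_A(s,a,b;u)+\sum_{b'}\lambda_{b'}\big[q_B(s,a,b;w)-q_B(s,a,b';w)\big]\le u(s)\qquad\text{for all }a.$$
If $b$ is never a best reply, Farkas' lemma and scaling provide the multipliers. The whole condition is thus existential.

For hardness, take a system $K$. Deciding whether $K\ne\emptyset$ is $\exists\mathbb R$-hard by [1]. Build the game of Lemma 3 without $s_1,s_2,\tilde s_0$, and let $h>0$ exceed all follower values in absolute value. Add two states $s_A,s_B$, in which only the named player acts.

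| State | Action | Next state | $(r_A,r_B)$ |
|---|---|---|---|
| $s_A$ | exit | $s_0$ | $(0,0)$ |
| $s_A$ | pass | $s_B$ | $(-\beta_A/2,\ h/\beta_B)$ |
| $s_B$ | stop | sink | $(1,h)$ |
| $s_B$ | return | $s_A$ | $(0,0)$ |

Suppose that $K\ne\emptyset$. The leader is indifferent in all states below $s_0$, so let her make all scores nonpositive. Define the follower's replies backward from the sink. Then $u(s_0)=1$, and the choices exit and stop complete an FPE.

Suppose that $K=\emptyset$ and that an FPE exists. Its follower policy is a best response, so $u(s_0)=0$. If the follower stops, passing is worth $\beta_A/2>0$, so the leader passes. Returning is then worth more than $h$ to the follower, a contradiction.

If the follower returns, passing is worth $-\beta_A/2+\beta_A^2u(s_A)$. This is less than $u(s_A)$, because the option to exit ensures $u(s_A)\ge0$. So the leader exits, and the follower strictly prefers to stop. This is again a contradiction. □

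One might hope to modify the operator of [4] so that its fixed points detect the SSSE. The following corollary limits such attempts.

**Corollary 1.** Suppose that from each game one can construct, in polynomial time, an existential formula over the reals that defines the graph of a possibly set-valued operator. Suppose also that this operator has a fixed point exactly when the game has an SSSE. Then $\exists\mathbb R=\forall\mathbb R$.

*Proof.* EXIST would belong to $\exists\mathbb R$, and it is $\forall\mathbb R$-hard by Theorem 5. □

### 3.4 Follower-Controlled Games

The preceding constructions use exact ties. We now give one that survives perturbation. A game is *$\delta$-close* to $\mathcal G$ if it has the same states, actions and discount factors, its rewards differ by at most $\delta$, and its transition distributions differ by at most $\delta$ in $\ell_1$.

**Lemma 4.** Let $\psi$ be a 3-CNF formula that has a satisfying assignment with $x_k=1$. Let $X$ be the set of satisfying assignments whose first $k$ bits are lexicographically greatest. One can build in polynomial time a follower-controlled game $\mathcal G$, with rewards in $[-1,1]$ and at most two actions per player in each state, and numbers $\delta,\gamma\ge|\psi|^{-O(k)}$, such that:

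a) if $X=\{x^*\}$ and $x_k^*=1$, every $\delta$-close game has a unique SSSE, in which the leader plays the bits of $x^*$;

b) if bit $k$ is 0 on $X$, every $\delta$-close game has regret at least $\gamma/2$.

*Proof.* The game has $\nu$ *core* states: one per variable, one per clause, and an idle state. There is also a *probe* state, which no transition enters. Unless stated otherwise, rewards are zero and the next state is uniform on the core. Set
$$\kappa=\frac1{6\nu},\qquad \mu=\frac{\beta_A}{2\nu},\qquad M=\Big\lceil\frac{40}{\mu(1-\beta_A)}\Big\rceil,\qquad \gamma=\frac{\mu M^{-k}}2.$$

In variable state $i$, the players choose bits $a$ and $b$. The follower receives $b(2a-1)$. The leader receives $c_ib-\mathbf 1_{a\ne b}$, where the bonus $c_i$ is $M^{-i}$ for $i\le k$ and 0 otherwise.

In the state of a clause $C(x)=C_0+\sum_iC_ix_i$, the follower accepts or rejects. Rejection gives $-1$ to the leader and $\beta_B\kappa(1/2-C_0)$ to the follower. It also transfers the signed probability $\kappa C_i$ from variable state $i$ to the idle state, for each $i$. The probe is defined in the same way, for the one-literal clause $x_k$.

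*Estimates in $\mathcal G$.* Let $x_i$ be the probability that the leader plays 1 in state $i$. Then $w^f(i)-w^f(\mathrm{idle})=\hat x_i$, where $\hat x_i=\max\{2x_i-1,0\}$. The follower's advantage from rejecting $C$ is therefore
$$\beta_B\kappa\big(1/2-C(\hat x)\big).\tag{6}$$
Every transition gives each core state probability at least $1/(2\nu)$. The leader's expected discounted number of visits to each core state is thus at least $\mu$. Her total bonus is at most $1/(M(1-\beta_A))\le\mu/40$.

*Perturbation.* Put $\omega=(1-\max\{\beta_A,\beta_B\})^{-2}$ and $\delta=\min\{\gamma,\beta_B\kappa/5\}/(4\omega)$. Let $\mathcal G'$ be $\delta$-close to $\mathcal G$. Subtracting the Bellman equations shows that policy values, the follower's optimal values, and the corresponding one-step payoffs differ between the two games by at most $\omega\delta$.

Let $g$ be a best response to $f$ in $\mathcal G'$, and let $y_i=g(i)$. Call the pair *clean* if no core clause is rejected and $|x_i-y_i|\le1/20$ for all $i$. Evaluated in $\mathcal G$, a pair that is not clean gives the leader at most $\mu/40-\mu/20\le-\gamma$ from every state.

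If $|x_i-y_i|\le1/20$ for all $i$, then $|C(\hat x)-C(y)|\le3/10$. By (6) and the choice of $\delta$, the follower then rejects exactly the clauses that $y$ violates, including the probe. In a clean pair, $y$ therefore satisfies $\psi$, and $g$ is a policy $g_y$ determined by $y$. Conversely, if the leader plays a satisfying assignment $y$, the unique best response in $\mathcal G'$ is $g_y$.

*Comparison of clean pairs.* Suppose the initial state $s$ is in the core, or is the probe with $y_k=1$. Under $g_y$, all transitions of $\mathcal G$ are then uniform. The leader's value is at most
$$B_s(y)=\sum_i\mu_s(i)c_iy_i\ge0,$$
with equality when $x=y$. Here the discounted visit counts $\mu_s(i)$ do not depend on $y$.

Let $y\in X$ and let $y'\notin X$ satisfy $\psi$. They first differ at some $i\le k$, so
$$B_s(y)-B_s(y')\ge\mu M^{-i}-\frac{M^{-i-1}}{1-\beta_A}\ge\gamma.$$
Finally, a clean pair with $y_k=0$ has value at most $-1/2$ at the probe.

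*Case b).* Evaluated in $\mathcal G$, every pair other than a clean one with $y\in X$ loses at least $\gamma$ at the core states. A clean pair with $y\in X$ loses at least $1/2$ at the probe, compared with a satisfying assignment whose bit $k$ is 1. In $\mathcal G'$, each of these losses is at least $\gamma-2\omega\delta\ge\gamma/2$.

*Case a).* The same comparisons show that, from any initial state, an optimal pair in $\mathcal G'$ has $g=g_{x^*}$. Fix this follower policy. In $\mathcal G$, a one-step deviation of the leader from $x^*$ costs her exactly 1. In $\mathcal G'$ it costs at least $1-2\omega\delta>0$. Hence $x^*$ is her only policy that is optimal from all states against $g_{x^*}$. Since $g_{x^*}$ is the unique best response to it, this pair is the unique SSSE. □

**Theorem 7.** Consider follower-controlled games with rewards in $[-1,1]$ and at most two actions per player in each state.

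a) EXIST is $\mathsf P^{\mathsf{NP}}$-complete, even under the promise that the answer is constant on a neighborhood of the input.

b) EXIST remains coNP-hard when this neighborhood has inverse-polynomial radius.

c) Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial algorithm finds an SSSE under the promise that every game in a neighborhood of inverse-polynomial radius has a unique one.

*Proof.* For a), use Theorem 2 c), and apply Lemma 4 to LEX with $k=N$.

For b), take $k=2$. Let the satisfying assignments of $\psi$ be $(0,1,0,\dots,0)$ and the vectors $(1,0,x)$ with $x$ satisfying a given $\theta$. Each is extended uniquely by the auxiliary variables needed for 3-CNF. Case a) of Lemma 4 holds if $\theta$ is unsatisfiable, and case b) holds otherwise.

For c), take $k=1$ and $\psi=x_1\wedge\theta(x_2,\dots,x_N)$, where $\theta$ is a 3-CNF formula with exactly one satisfying assignment. The SSSE reveals this assignment. By Valiant and Vazirani [16], finding it in polynomial time implies $\mathsf{NP}=\mathsf{RP}$. □

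In b), the regret is either zero or at least inverse-polynomial throughout the neighborhood. The guarantee of Theorem 3 therefore cannot be achieved in time polynomial in $n$ as well, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 4 Conclusions and Further Work

Existence of an SSSE can always be decided by comparing the values of two mathematical programs, and every comparison of two polynomial programs on the cube reduces to it. The tractable cases of [4] have sharp limits. Detection becomes $\mathsf P^{\mathsf{NP}}$-complete once there are two states, or once the follower controls the transitions, however small the positive discount factors are. Value Iteration nevertheless gives an approximation scheme for randomly perturbed games with a fixed number of states.

Two questions remain open here. We have not shown that the exact problem EXIST belongs to $\mathsf P^{\exists\mathbb R}$. Bisection does not suffice, because two polynomial optima can be doubly exponentially close. We also do not know whether, for a fixed number of states, random perturbation makes exact detection polynomial.

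## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. "The Art Gallery Problem is ∃ℝ-complete." In: *Journal of the ACM* 69.1 (2022).

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer, 2006.

[3] R. Beier and B. Vöcking. "Typical Properties of Winners and Losers in Discrete Optimization." In: *SIAM Journal on Computing* 35.4 (2006).

[4] V. Bucarey, E. Della Vecchia, A. Jean-Marie, and F. Ordóñez. *Stationary Strong Stackelberg Equilibrium in Discounted Stochastic Games*. Inria Research Report 9271, 2019.

[5] V. Conitzer and T. Sandholm. "Computing the Optimal Strategy to Commit to." In: *ACM Conference on Electronic Commerce*. 2006.

[6] J. S. Dibangoye, T. Le Marre, O. Sankur, and F. Schwarzentruber. "On Dynamic Programming Theory for Leader-Follower Stochastic Games." arXiv:2512.05667, 2025.

[7] K. A. Hansen and S. C. Sølvsten. "∃ℝ-Completeness of Stationary Nash Equilibria in Perfect Information Stochastic Games." arXiv:2006.08314, 2020.

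[8] M. W. Krentel. "The Complexity of Optimization Problems." In: *Journal of Computer and System Sciences* 36.3 (1988).

[9] M. Kudo and Y. Akimoto. "Policy Iteration for Two-Player General-Sum Stochastic Stackelberg Games." arXiv:2405.06689, 2024.

[10] J. Letchford, L. MacDermed, V. Conitzer, R. Parr, and C. L. Isbell. "Computing Optimal Strategies to Commit to in Stochastic Games." In: *AAAI Conference on Artificial Intelligence*. 2012.

[11] T. Matsui. "NP-hardness of Linear Multiplicative Programming and Related Problems." In: *Journal of Global Optimization* 9 (1996).

[12] G. P. McCormick. "Computability of Global Solutions to Factorable Nonconvex Programs: Part I." In: *Mathematical Programming* 10 (1976).

[13] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[14] M. Schaefer and D. Štefankovič. "Beyond the Existential Theory of the Reals." arXiv:2210.00571, 2022.

[15] D. A. Spielman and S.-H. Teng. "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time." In: *Journal of the ACM* 51.3 (2004).

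[16] L. G. Valiant and V. V. Vazirani. "NP Is as Easy as Detecting Unique Solutions." In: *Theoretical Computer Science* 47 (1986).

[17] Y. Vorobeychik and S. Singh. "Computing Stackelberg Equilibria in Discounted Stochastic Games." In: *AAAI Conference on Artificial Intelligence*. 2012.
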